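# When tracing the most recent contact first is optimal for containing a spreading infection

Claude

*Autonomous unpublished manuscript*

## Abstract

A contact tracer who queries one person per step races an infection that keeps spreading on a tree. We ask which order of queries is best for ending the outbreak. We use the homogeneous model of Meister and Kleinberg, in which every unisolated case meets an i.i.d. number of contacts per step, with mean $\mu$, and infects each with probability $p$. We prove that querying the most recent contact first is exactly optimal, among all adaptive policies, in two settings. If containment at time $t$ is worth $e^{-\beta t}$, it is optimal whenever $\beta$ is at least the growth rate $\ln(1+p\mu)$. If a case transmits in a given step with probability at least $3/4$, it maximizes the probability of containment, both eventually and by every deadline. The ranking reverses when transmission is rare. Fix a bounded contact distribution and one index case exposed at least two steps before tracing begins. As $p\to0$, most-recent-first has the worst failure exponent of any policy that never idles, and oldest-first has the best. We compute both exponents.

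## 1 Introduction

Contact tracers find the people whom a known case has exposed, test them, and isolate those who are infected. Tracers are scarce, so contacts wait in a backlog and someone must decide whom to call next. Meister and Kleinberg [9] made this decision into an optimization problem and solved it under the assumption that transmission stops before tracing begins. When every exposure carries the same risk, their optimal policy queries the most recent contact first. The first open problem they pose is to find optimal policies when the infection is still spreading.

That setting is harder because a waiting contact keeps exposing other people. The reduction in [9] to branching bandits [11] needs unqueried nodes to stay frozen, and it no longer applies. In a second paper, Meister and Kleinberg [10] define a model with concurrent spread and ask which policy is most likely to contain the infection. They prove that most-recent-first beats oldest-first in one instance, with infection probability $0.9999985$. Their simulations indicate that each policy wins on part of the parameter space. They leave open whether oldest-first provably wins anywhere, and they assess closeness to the optimum by reinforcement learning.

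We give exactly optimal policies for this model, in the case where all individuals share the same parameters. Most-recent-first is optimal if containment is discounted at least as fast as the epidemic grows. It is optimal with no discounting if transmission is frequent. If transmission is rare, it is asymptotically the worst policy and oldest-first is asymptotically the best, which settles the open comparison in [10].

One mechanism explains all three results. Postponing old contacts concentrates the waiting time on a few people, so more depends on whether those people are infected. This gamble helps a tracer who is losing the race and hurts one who is winning.

**Paper Organization.** Section 2 gives an example, Section 3 defines the model, and Section 4 states the results. Section 5 develops an exchange argument, which Sections 6 and 7 use to prove the two exact theorems. Section 8 treats rare transmission. Section 9 discusses what remains open, and the appendix shows that two of our thresholds are sharp.

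### 1.1 Further Related Work

The closest work is [9, 10]. We borrow the notion of a period, and the idea of exchanging whole periods, from Weiss [11] and its use in [9]. Choo et al. [4] apply index policies to frontier-based testing with a fixed hidden infection. Armbruster and Brandeau [2] and Wu et al. [12] compare prioritization rules by simulation.

In the birth-and-assassination process of Aldous and Krebs [1], an individual can be removed only after its parent, but removal capacity is unlimited and there is no order to choose. Browne and Yechiali [3] schedule a fixed set of jobs that grow while they wait.

Two classical ideas guide our intuition. Among queue disciplines, first-come-first-served minimizes the variance of waiting times [8] and last-come-first-served maximizes it [6]. In an unfavorable game of red-and-black, bold play maximizes the chance of reaching a goal [5]. In those settings the discipline does not create arrivals, and the gambler's state is a single number. Our proofs do not use these results.

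## 2 Example

Suppose every infected person meets exactly one new contact per step. The tracer knows of two contacts: $x$, who has had one step in which to expose others, and $y$, who has had two. She will query them on consecutive steps. The table shows how many new contacts she uncovers.

| Infected | $x$ then $y$ | $y$ then $x$ |
|---|---|---|
| neither | 0 | 0 |
| only $x$ | 1 | 2 |
| only $y$ | 3 | 2 |
| both | 4 | 4 |

The two middle rows are equally likely, so both orders create the same expected work. Starting with the more recent contact replaces a certain 2 by a fair coin flip between 1 and 3. If two new contacts are already likely to overwhelm the tracer, she should take the flip. If she can almost always handle two, she should not.

This is not yet a proof, because the new contacts also reproduce and compete for her attention. In particular, a tracer who prefers recent contacts will turn to the child of $x$ before she returns to $y$.

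## 3 Model

Fix $p\in(0,1)$ and a distribution $D$ on $\{0,1,2,\dots\}$ with finite mean $\mu>0$. Let $\rho=1+p\mu$. Each step $t\ge0$ has two parts.

**Tracing.** The tracer queries one node of the *frontier* and removes it from the frontier. The query reveals whether the node is infected. If so, the node is isolated and all its children join the frontier.

**Infection.** Every infected node that has not been queried meets $Z\sim D$ new contacts, which become its children, and infects each with probability $p$. All these draws are independent.

A contact met during step $s-1$ has *arrival time* $s$, and at the start of step $t$ it has *recency* $t-s$. As in [9], a smaller recency means a more recent node. The tracer sees the arrival times of frontier nodes. An infected node with arrival time $s$ that is queried on step $t$ reveals one *batch* of $Z\sim D$ children for each arrival time $s+1,\dots,t$.

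Initially the frontier is a finite nonempty set of index cases with recencies at least 1. Each is infected independently with probability $p$ and, if infected, has been spreading since its arrival. Frontier nodes then always have recency at least 1. Given the tracer's observations, they are independently infected with probability $p$ and have independent hidden subtrees. So the *state* is the multiset of their arrival times.

The homogeneous model of [10], with contact probability $q$ and start time $k$, is the case $D=\mathrm{Ber}(q)$ with one index case of recency $k-1$.

**Policies.** A *policy* is any rule, possibly adaptive and randomized, that queries a frontier node on every step on which the frontier is nonempty. The *recency policy* queries a most recent node, and *oldest-first* queries a least recent node. In [10] these are called descending-time and ascending-time.

**Defining the objective.** Let $\tau$ be the first step at whose start the frontier is empty. The infection is *contained* if $\tau<\infty$, and it *escapes* otherwise. A *benefit curve* is a nonincreasing function $\varphi\ge0$ on $\{0,1,\dots\}$, with the convention $\varphi(\infty)=0$. The tracer maximizes $\mathbb E\varphi(\tau)$. The curve $\varphi\equiv1$ gives the probability of containment.

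## 4 Overview of results

### 4.1 Discounted containment

Without tracing, the expected number of cases grows by a factor $\rho$ per step. The recency policy is optimal when the tracer is at least this impatient.

**Theorem 6.1.** *Suppose $\varphi(t)\to0$ and*
$$\varphi(t)-\varphi(t+1)\ \ge\ \rho\,\bigl(\varphi(t+1)-\varphi(t+2)\bigr)\qquad\text{for all }t\ge0.$$
*Then the recency policy maximizes $\mathbb E\varphi(\tau)$ from every state. In particular, it maximizes $\mathbb E e^{-\beta\tau}$ for every $\beta\ge\ln\rho$.*

The choice of objective, which [9] identifies as a difficulty, matters a great deal here. Corollary 6.4 shows that the same policy maximizes the expected number of unisolated cases at every time.

### 4.2 Frequent transmission

Let $\ell(h)$ be the probability that the recency policy contains the infection when the frontier consists of one batch of recency $h$, conditioned on that batch being nonempty.

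**Theorem 7.1.** *If $\ell(2)+\ell(3)\le1$, then the recency policy is optimal from every state for every benefit curve. In particular, it maximizes $\Pr[\tau<\infty]$ and every $\Pr[\tau\le t]$. The hypothesis holds whenever $\mathbb E(1-p)^Z\le1/4$.*

Since $\ell$ is nonincreasing, it suffices that the tracer has at most an even chance against one nonempty batch of recency 2. The explicit condition says that a case transmits in a given step with probability at least $3/4$. It covers $pq\ge3/4$ in the model of [10], and $p\mu\ge\ln4$ for Poisson contacts.

The appendix shows that $\ln\rho$ in Theorem 6.1 cannot be replaced by $c\ln\rho$ for any $c<1$. It also shows that the bound 1 in Theorem 7.1 cannot be increased.

### 4.3 Rare transmission

Define
$$\kappa_{\rm old}=\max_{m\in\{1,2,\dots\}}\frac{\ln(\mu m)}{m},\qquad \kappa_{\rm rec}=\ln(1+\mu).$$
Since $(1+\mu)^m>\mu m$, we have $0<\kappa_{\rm old}<\kappa_{\rm rec}$.

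**Theorem 8.1.** *Fix $D$ with bounded support and one index case of recency $h\ge2$. Let $\Lambda=\ln(1/p)$. As $p\to0$, uniformly over policies,*
$$\exp\Bigl(-(1+o(1))\frac{\Lambda^2}{2\kappa_{\rm old}}\Bigr)\ \le\ \Pr[\tau=\infty]\ \le\ \exp\Bigl(-(1+o(1))\frac{\Lambda^2}{2\kappa_{\rm rec}}\Bigr).$$
*Oldest-first attains the exponent on the left, and the recency policy attains the exponent on the right.*

So in the model of [10], for every $q\in(0,1]$ and $k\ge3$, oldest-first strictly beats the recency policy once $p$ is small enough. The gap is large. If the recency policy fails with probability $\eta$, then oldest-first fails with probability $\eta^{\kappa_{\rm rec}/\kappa_{\rm old}+o(1)}$. The ratio $\kappa_{\rm rec}/\kappa_{\rm old}$ is about $1.89$ at $q=1$ and tends to $e$ as $q\to0$.

### 4.4 Summary of techniques

The recency policy is a depth-first search, so its value is a product of linear operators, one for each frontier node. We compute the effect of exchanging two periods as a commutator of these operators. The exchange favors recency provided that the harm done by an extra batch does not increase, on average, when the tracer reaches it later.

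For Theorem 6.1 we verify this by a backward induction that rests on a conservation law for the expected number of cases. For Theorem 7.1 the harm can at most double, and the chance of never reaching the batch offsets the increase. For Theorem 8.1 we determine how much each infected node can multiply the backlog.

## 5 Periods and an exchange argument

### 5.1 Analyzing periods

The *period* of a node consists of querying it and then running the recency policy on its descendants until none remain. Let $T_h\in\{1,2,\dots,\infty\}$ be the duration of the period of an infected node that is queried at recency $h$.

For a bounded function $f$ of time, with $f(\infty)=0$, define
$$Sf(t)=f(t+1),\qquad A_sf(t)=\mathbb E f(t+T_{t-s}),$$
$$K_s=(1-p)S+pA_s,\qquad B_s=\sum_{z\ge0}D(z)K_s^z .$$
Thus $K_sf(t)$ is the expected value of $f$ at the end of the period of a node with arrival time $s$, started on step $t$. The operator $A_s$ does the same for a node known to be infected, and $B_s$ does the same for a batch. Products are read from left to right in time, and $I$ is the identity.

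Descendants are more recent than their ancestors, so the recency policy completes one period before starting the next. For a state $F$ with arrival times $s_1\ge\dots\ge s_n$, write $K_F=K_{s_1}\cdots K_{s_n}$. The value of the recency policy from $F$ on step $t$ is $K_F\varphi(t)$. Applying this to the children of an infected node gives
$$A_sf(t)=(B_tB_{t-1}\cdots B_{s+1}f)(t+1). \tag{1}$$
At times $t\ge s+1$ we have two identities:
$$A_sS=SA_{s+1},\qquad A_s=A_{s+1}B_{s+1}. \tag{2}$$
The first holds because both sides equal $\mathbb Ef(t+1+T_{t-s})$. The second follows from (1). It says that $T_{h+1}$ is $T_h$ plus the time for one more batch, so $T_h$ is stochastically increasing in $h$.

For $0<\lambda\le1$, call $f$ *$\lambda$-decreasing from $v_0$* if $f\ge0$ and $\lambda f(v')\le f(v)$ whenever $v_0\le v\le v'$. For $\lambda=1$ this means nonnegative and nonincreasing.

**Lemma 5.1.** *If $f$ is $\lambda$-decreasing from $v_0$ and $s<v_0$, then so is $K_sf$.*

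*Proof.* Let $v_0\le v\le v'$. Since $T_h$ is stochastically increasing, the periods started at $v$ and $v'$ can be coupled so that their end times satisfy $v\le X\le X'$. Then $\lambda f(X')\le f(X)$, including when $X'=\infty$. Take expectations. ∎

### 5.2 Exchanging two periods

A *marginal cost at level $a$* is a function of the form
$$\Delta=K_{R}\,(I-B_r)\,K_{R'}\,\varphi,$$
where $r$ and all entries of the finite multisets $R,R'$ are at most $a$. It is the loss caused by inserting a batch with arrival time $r$ between $R$ and $R'$.

**Lemma 5.2.** *Let $\varphi$ be a benefit curve that vanishes from some step $N$ on. Suppose that, for every $a$, every marginal cost $\Delta$ at level $a$ satisfies*
$$B_{a+1}\Delta(v)\le\Delta(v)\qquad\text{for all }v\ge\max(0,a+3). \tag{3}$$
*Then the recency policy is optimal from every state on every step.*

*Proof.* We use backward induction on the step $t$. For $t\ge N$ every policy has value 0. Suppose the recency policy is optimal from all states on steps after $t$.

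Let $x$ be a most recent frontier node on step $t$, with arrival time $a\le t-1$. Let $y$ be another frontier node, with arrival time $b$. We must show that querying $x$ is at least as good as querying $y$. Nodes with equal arrival times are interchangeable, so assume $b<a$. Let $R$ be the rest of the frontier.

If $y$ is infected, split its children into the *young* ones, which arrive after $a$, and the multiset $Y$ of those with arrival times in $(b,a]$. The law of $Y$ does not depend on when $y$ is queried, and $Y$ is independent of the young children and of the other subtrees. By (1), querying an infected $y$ and clearing its young children is described by the operator $A_a$. Put
$$g=K_R\varphi,\qquad g'=\mathbb E\,K_{R\cup Y}\varphi .$$

Suppose the tracer queries $y$ first. By induction, it is then optimal to clear the young children of $y$, then the period of $x$, and then everything else in order of recency. The value is
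$$W_y=(1-p)\,SK_ag+p\,A_aK_ag' .$$

Alternatively, she can complete the period of $x$, then query $y$, and then follow the recency policy. This policy queries $x$ first, and its value is
$$W_x=(1-p)\,K_aSg+p\,K_aA_ag' .$$

Substitute $K_a=(1-p)S+pA_a$. The terms in which $x$ and $y$ have the same status cancel. Using (2), we obtain
$$\begin{aligned}W_x-W_y&=p(1-p)\,(A_aS-SA_a)(g-g')\\&=p(1-p)\,SA_{a+1}(I-B_{a+1})(g-g').\end{aligned} \tag{4}$$

Inserting the batches of $Y$ into $R$ one at a time writes $g-g'$ as a sum of averages of marginal costs at level $a$. When (4) is evaluated on step $t$, the function $(I-B_{a+1})(g-g')$ is averaged over times $v\ge t+2\ge a+3$. It is nonnegative there by (3). Hence $W_x(t)\ge W_y(t)$. ∎

## 6 Discounted containment

We begin with the conservation law. Let $I_t$ be the number of infected nodes, visible or hidden, that are unqueried at the start of step $t$.

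**Lemma 6.2.** *Under every policy,*
$$\mathbb EI_t=\rho^t\Bigl(\mathbb EI_0-p\sum_{u<t}\rho^{-u}\Pr[\tau>u]\Bigr). \tag{5}$$
*Consequently, the time $U\in\{0,1,\dots,\infty\}$ that the recency policy takes to clear a batch of recency 1 satisfies*
$$\mathbb E\sum_{i=1}^{U}\rho^{-i}\le\mu. \tag{6}$$

*Proof.* If $\tau>t$, the query on step $t$ isolates an infected node with conditional probability $p$. Each remaining case then creates $p\mu$ new cases in expectation. So $\mathbb EI_{t+1}=\rho(\mathbb EI_t-p\Pr[\tau>t])$, which gives (5).

For a batch of recency 1 we have $\mathbb EI_0=p\mu\rho$. Since (5) is nonnegative for all $t$, it follows that $\sum_{u\ge0}\rho^{-u}\Pr[U>u]\le\mu\rho$. This is (6). ∎

Write $\nabla f(t)=f(t)-f(t+1)$ for the cost of one step of delay. A *continuation on step $t$* is a function $K_{s_1}\cdots K_{s_n}\varphi$ with $n\ge0$ and all $s_i<t$, or an average of such functions. The next lemma says that more work makes delay cheaper.

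**Lemma 6.3.** *Suppose $\varphi$ satisfies the hypothesis of Theorem 6.1 and vanishes from step $N$ on. For every $t\ge0$, every continuation $f$ on step $t$, and every $s<t$:*

*(i) $\rho\,\nabla f(t+1)\le\nabla f(t)$;*

*(ii) $\nabla K_sf(t)\le\nabla f(t)$.*

*Proof.* Continuations vanish from step $N$ on, so both claims are trivial for $t\ge N$. Assume they hold on all steps after $t$. By iterating and averaging, (ii) also holds on those steps with $B_s$ in place of $K_s$.

Let $f$ be a continuation on step $t$, let $s<t$, and put $g=B_t\cdots B_{s+1}f$. By (1),
$$A_sf(t)=g(t+1),\qquad A_sf(t+1)=B_{t+1}g(t+2)=\mathbb Eg(t+2+U).$$
Telescoping, which is valid also when $U=\infty$, gives
$$\nabla K_sf(t)=(1-p)\nabla f(t+1)+p\,\mathbb E\sum_{i=0}^{U}\nabla g(t+1+i). \tag{7}$$

*Proof of (i).* The claim holds for $\varphi$ by hypothesis, and it is preserved by averaging. So it suffices to prove it for functions of the form $K_sf$. The formula for $\nabla K_sf(t+1)$ is (7) with $t+1$ in place of $t$ and $B_{t+1}g$ in place of $g$. The law of $U$ is unchanged. By the induction hypothesis,
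$$\nabla f(t+2)\le\rho^{-1}\nabla f(t+1)$$
and, for every $i\ge0$,
$$\nabla B_{t+1}g(t+2+i)\le\nabla g(t+2+i)\le\rho^{-1}\nabla g(t+1+i).$$
Comparing the two formulas term by term proves (i) on step $t$.

*Proof of (ii).* Use (ii) on later steps, and then (i) on step $t$ and later steps, to get
$$\nabla g(t+1+i)\le\nabla f(t+1+i)\le\rho^{-1-i}\nabla f(t).$$
Also $\nabla f(t)\ge0$, by Lemma 5.1. Substituting into (7) and applying (6),
$$\nabla K_sf(t)\le\frac{\nabla f(t)}{\rho}\Bigl(1+p\,\mathbb E\sum_{i=1}^U\rho^{-i}\Bigr)\le\frac{1+p\mu}{\rho}\,\nabla f(t)=\nabla f(t).\qquad∎$$

*Proof of Theorem 6.1.* The curves $(\varphi-\varphi(N))^+$ satisfy the hypothesis and increase to $\varphi$ as $N\to\infty$. By monotone convergence we may therefore assume that $\varphi$ vanishes from some step on.

Consider a marginal cost $\Delta=K_R(I-B_r)f$ at level $a$, where $f=K_{R'}\varphi$. On steps after $a$, Lemma 6.3(ii) shows that $(I-B_r)f$ is nonincreasing. It is nonnegative because it is eventually zero. By Lemma 5.1, $\Delta$ is also nonnegative and nonincreasing there. Clearing a batch never moves time backward, so $B_{a+1}\Delta\le\Delta$. Lemma 5.2 completes the proof. ∎

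**Corollary 6.4.** *From every state and for every $t$, the recency policy maximizes $\mathbb EI_t$.*

*Proof.* Let $\varphi(v)=\sum_{v\le u<t}\rho^{-u}$. This curve satisfies the hypothesis of Theorem 6.1. By (5),
$$\mathbb EI_t=\rho^t\bigl(\mathbb EI_0-p\varphi(0)+p\,\mathbb E\varphi(\tau)\bigr).\qquad∎$$

Every query removes $p$ cases in expectation, whichever node is chosen. A policy that often finishes early leaves the tracer idle in those outcomes, and (5) forces it to have more cases in the others.

## 7 Frequent transmission

*Proof of Theorem 7.1.* Truncating $\varphi$ to zero from step $N$ on and letting $N\to\infty$, we may assume that it eventually vanishes. Write
$$B_r=D(0)I+(1-D(0))B_r^+,$$
where $B_r^+$ describes a batch conditioned to be nonempty. Then $\ell(v-r)=B_r^+\mathbf 1(v)$, where $\mathbf 1$ equals 1 at all finite times. By Lemma 5.1, $\ell$ is nonincreasing. Put $\lambda=1-\ell(3)$. The hypothesis gives $\ell(2)\le\lambda$ and $\lambda\ge1/2$.

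Consider a marginal cost at level $a$. It has the form $\Delta=(1-D(0))K_Rw$, where
$$w=f-B_r^+f,\qquad f=K_{R'}\varphi .$$
The function $f$ is nonnegative and nonincreasing. On any step $v\ge a+3$, a batch with arrival time $r\le a$ has recency at least 3. So $B_r^+f(v)\le\ell(3)f(v)$, and therefore
$$\lambda f(v)\le w(v)\le f(v).$$
For $v'\ge v$ this gives $\lambda w(v')\le\lambda f(v)\le w(v)$. Thus $w$ is $\lambda$-decreasing from $a+3$. By Lemma 5.1, so is $\Delta$.

On step $v\ge a+3$, a nonempty batch with arrival time $a+1$ is cleared in finite time with probability at most $\ell(2)$. Hence
$$B_{a+1}^+\Delta(v)\le\ell(2)\sup_{v'\ge v}\Delta(v')\le\lambda\sup_{v'\ge v}\Delta(v')\le\Delta(v).$$
This implies (3), and Lemma 5.2 gives optimality.

**The explicit condition.** Suppose each unqueried case transmits on each step with probability at least $3/4$. While $I_t\ge3$, at least two cases survive the query, so $I_{t+1}-I_t$ stochastically dominates $\mathrm{Bin}(2,3/4)-1$. A random walk with these increments moves up with probability $9/16$ and down with probability $1/16$. It ever falls below its starting point with probability $1/9$. So if $I_0\ge3$, the infection escapes with probability at least $8/9$.

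A nonempty batch contains an infected node with probability at least $3/4$. At recency $h$, the number of cases in that node's subtree dominates $Y_h$, where $Y_0=1$ and $Y_{j+1}=Y_j+\mathrm{Bin}(Y_j,3/4)$. We have $\Pr[Y_2\ge3]=45/64$ and $\Pr[Y_2=2]=15/64$, so
$$\Pr[Y_3\ge3]=\frac{45}{64}+\frac{15}{64}\cdot\frac{15}{16}=\frac{945}{1024}.$$
Therefore
$$(1-\ell(2))+(1-\ell(3))\ge\frac34\cdot\frac89\cdot\frac{720+945}{1024}=\frac{1110}{1024}>1.\qquad∎$$

## 8 Rare transmission

Suppose that each infected node can multiply the backlog by about $e^{\kappa}$. An escape then needs about $\Lambda/\kappa$ infected nodes to bring the backlog up to size $1/p$, where it sustains itself. The $i$th of them must appear among about $e^{\kappa i}$ queries, which has probability about $pe^{\kappa i}$. The product of these probabilities is roughly $\exp(-\Lambda^2/2\kappa)$. The next two lemmas make this precise, and together they prove Theorem 8.1. Throughout, constants do not depend on $p$ or on the policy.

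### 8.1 Upper bounds on escape

**Lemma 8.2.** *In the setting of Theorem 8.1, every policy satisfies $\Pr[\tau=\infty]\le\exp(-(1-o(1))\Lambda^2/2\kappa_{\rm rec})$. Oldest-first satisfies the same bound with $\kappa_{\rm old}$ in place of $\kappa_{\rm rec}$.*

*Proof.* Fix $\mu'>\mu$. For a general policy let $\kappa=\ln(1+\mu')$, and for oldest-first let $\kappa=\max_m\ln(\mu'm)/m$. Put $y_i=\Lambda^7e^{\kappa i}$, and let $n$ be the largest integer with $py_n\le1$. Then $n=(1-o(1))\Lambda/\kappa$.

Let $t_1<t_2<\cdots$ be the steps on which infected nodes are queried. An escape requires infinitely many such steps, with $t_1=0$. Call an infected node *regular* if, for every interval $J$ of integers, at most $\mu'|J|+\Lambda^3$ of its children have arrival times in $J$.

*Claim.* For small $p$ and $i\le n$, if the first $i$ infected nodes queried are regular and $t_{i+1}$ exists, then $t_{i+1}-t_i\le y_i$.

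*Proof of the claim for a general policy.* The $j$th infected node has at most $\mu'(t_j+h)+\Lambda^3$ children. Let $x_i$ be the sum of these bounds over $j\le i$. Every query after the first goes to one of these children, so $t_{i+1}\le x_i$. Hence
$$x_{i+1}\le(1+\mu')x_i+\mu'h+\Lambda^3,$$
which gives $t_{i+1}\le i(\mu'h+\Lambda^3)(1+\mu')^i\le y_i$.

*Proof of the claim for oldest-first.* Let $s(j)$ be the arrival time of the node queried on step $j$. This sequence is nondecreasing, because children arrive after their parents. Define the integer intervals
$$G_0=(-h,0],\qquad G_m=(t_m,t_{m+1}]\quad(1\le m\le i).$$
If $j\in G_m$ with $m\ge1$, then the parent of the node queried on step $j$ was queried on a step in $[s(j),j)$. So $s(j)\in G_l$ for some $l<m$, and the parent is one of the $m-l$ nodes queried on steps $t_{l+1},\dots,t_m$.

Let $J_{l,m}$ be the smallest interval containing $s(G_m)\cap G_l$, which may be empty. Regularity and the inequality $\mu'k\le e^{\kappa k}$ give
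$$|G_m|\le\sum_{l<m}(m-l)\bigl(\mu'|J_{l,m}|+\Lambda^3\bigr)\le\sum_{l<m}e^{\kappa(m-l)}|J_{l,m}|+m^2\Lambda^3. \tag{8}$$
Since $s$ is nondecreasing, the intervals $J_{l,m}$ with a fixed $l$ overlap only at endpoints. Thus $\sum_{m\le i}|J_{l,m}|\le|G_l|+i$.

Set $z_m=e^{-\kappa m}|G_m|$. Multiply (8) by $e^{-\kappa m}$ and sum over $m$ to obtain
$$\sum_{m=1}^iz_m\le\sum_{l=0}^{i-1}z_l+i^2+i^3\Lambda^3 .$$
All but the end terms cancel, leaving $z_i\le h+i^2+i^3\Lambda^3\le\Lambda^7$. This proves the claim.

Since $D$ is bounded, some $\theta>0$ satisfies $\mathbb Ee^{\theta(Z-\mu')}\le1$. By the claim, a first irregular node among the first $n$ is queried by step $n/p$. A Chernoff bound and a union bound over intervals show that such a node exists with probability at most
$$n(n/p+h)^2e^{-\theta\Lambda^3}=e^{-\Omega(\Lambda^3)}.$$

Otherwise, an escape requires $t_{i+1}-t_i\le y_i$ for every $i\le n$. Each query finds an infected node with conditional probability $p$. So this event has probability at most
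$$\prod_{i=1}^npy_i\le\prod_{i=1}^ne^{-\kappa(n-i)}=\exp\bigl(-(1-o(1))\Lambda^2/2\kappa\bigr).$$
Finally, let $\mu'$ decrease to $\mu$. ∎

### 8.2 Lower bounds on escape

**Lemma 8.3.** *In the setting of Theorem 8.1, every policy satisfies $\Pr[\tau=\infty]\ge\exp(-(1+o(1))\Lambda^2/2\kappa_{\rm old})$. The recency policy satisfies the same bound with $\kappa_{\rm rec}$ in place of $\kappa_{\rm old}$.*

*Proof.* For a general policy, let $m$ attain the maximum in $\kappa_{\rm old}$ and put $g=(1-2\varepsilon)\mu m$. For the recency policy, put $m=1$ and $g=(1-2\varepsilon)(1+\mu)$. Here $\varepsilon\in(0,1/4)$ is small enough that $g>1$. Let $\delta=\varepsilon\mu/(8g)\le1$, and let $n_0$ be a large constant.

An *$n$-backlog* is a frontier with at least $\delta n$ nodes of recency at least $n$. Below we repeatedly wait for certain frontier nodes to be queried. If the policy never queries them, then $\tau=\infty$, and we count this as a success.

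**Growing a backlog.** Suppose there is an $n$-backlog on step $\sigma$, with $n\ge n_0$. Choose $\lceil\delta n\rceil$ of its nodes of recency at least $n$. Put $y=\lceil(1-\varepsilon)\mu n\rceil$ and $w=\lceil\varepsilon\mu n/4\rceil$. Call a chosen node *good* if it is infected, has at least $y$ children arriving in $(\sigma-n,\sigma]$, and has at least $w$ children arriving in $(\sigma-n,\sigma-(1-\varepsilon)n]$.

Given the history, the chosen nodes are good independently. By the law of large numbers, each is good with probability at least $p/2$. So at least $m$ are good with probability at least
$$b(n)=\Pr\bigl[\mathrm{Bin}(\lceil\delta n\rceil,p/2)\ge m\bigr].$$
Suppose this happens.

- Under a general policy, take the first $m$ good nodes to be queried. For each of them, mark $y$ children that arrived by time $\sigma$. Wait until all $m$ have been queried and exactly $w$ marked nodes remain. At least $my-w$ steps have passed since $\sigma$, so the remaining marked nodes have recency at least $my-w\ge\lceil gn\rceil$.

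- Under the recency policy, take the first good node to be queried, and wait until exactly $w$ of its children remain. These are its oldest children, so they arrived by time $\sigma-(1-\varepsilon)n$. Their recency is at least $(1-\varepsilon)n+y-w\ge\lceil gn\rceil$.

Since $w\ge\delta\lceil gn\rceil$, in both cases we reach a $\lceil gn\rceil$-backlog at a stopping time.

Let $n_{i+1}=\lceil gn_i\rceil$, so that $n_i\ge g^i$. From an $n_0$-backlog, the infection escapes with probability at least $\prod_{i\ge0}b(n_i)$. There are constants $c,C>0$ such that $b(n)\ge c\min(1,pn)^m$ for all $n\ge n_0$, and $b(n)\ge1-C/(pn)$ by Chebyshev's inequality. Use the second bound when $pg^i\ge2C$ and the first otherwise. This gives
$$\prod_{i\ge0}b(n_i)\ge\exp\Bigl(-\frac{m\Lambda^2}{2\ln g}-O(\Lambda)\Bigr). \tag{9}$$

**Creating the first backlog.** Let $r=2n_0>h$. Call a query *full* if the node is infected and all its batches are nonempty. A full query at recency $j$ enlarges the frontier by at least $j-1$. While all recencies are below $r$, each query is full with conditional probability at least $p(1-D(0))^r$.

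If queries keep being full, some frontier node reaches recency $r$ within $r^2+r+1$ steps. To see this, suppose not. Then every node is queried within $r$ steps of joining the frontier, so the frontier has at most $r$ nodes through step $r^2+1$. But it has at least two nodes from step 1 on, because $h\ge2$. Every $r$ consecutive steps therefore include a query at recency at least 2. So the frontier has more than $r$ nodes on step $r^2+1$, a contradiction.

The node of recency $r$ is infected and has at least $r$ children with probability at least $p(1-D(0))^r$. Mark $r$ of these children. When $n_0$ marked nodes remain, they have recency at least $n_0$ and form an $n_0$-backlog.

This initial phase succeeds with probability $e^{-O(\Lambda)}$. Multiply by (9) and let $\varepsilon\to0$. The quantity $(\ln g)/m$ tends to $\kappa_{\rm old}$ for a general policy and to $\kappa_{\rm rec}$ for the recency policy. ∎

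## 9 Discussion

The recency rule of [9] remains exactly optimal during an ongoing epidemic if the tracer wants containment quickly, or if containment is unlikely to begin with. When transmission is rare and the goal is eventual containment, the opposite order is asymptotically best. By Corollary 6.4, the goals of ending the outbreak early and of keeping the expected caseload small can be directly opposed, so a protocol has to say which one it serves.

We have not determined the optimal policy for undiscounted containment between the regimes of Theorems 7.1 and 8.1. One natural question is whether the recency policy always achieves a constant fraction of the optimal containment probability. Our results also assume one tracer, identical individuals, and constant infectiousness. If infectiousness wanes with time since infection, the young children of an old node no longer resemble the children of a recent node, and (4) acquires additional terms. Controlling those terms would bring the theory closer to real diseases.

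## References

[1] D. Aldous and W. B. Krebs. The "birth-and-assassination" process. *Statistics & Probability Letters* 10:427–430, 1990.

[2] B. Armbruster and M. L. Brandeau. Contact tracing to control infectious disease: when enough is enough. *Health Care Management Science* 10:341–355, 2007.

[3] S. Browne and U. Yechiali. Scheduling deteriorating jobs on a single processor. *Operations Research* 38:495–498, 1990.

[4] D. Choo, Y. Pan, T. Wang, M. Tambe, A. van Heerden, and C. Johnson. Adaptive frontier exploration on graphs with applications to network-based disease testing. *NeurIPS*, 2025.

[5] L. E. Dubins and L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

[6] P. Eschenfeldt, B. Gross, and N. Pippenger. A bound on the variance of the waiting time in a queueing system. arXiv:1106.0074, 2011.

[7] W. Feller. *An Introduction to Probability Theory and Its Applications*, Vol. 1, 3rd ed. Wiley, 1968.

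[8] J. F. C. Kingman. The effect of queue discipline on waiting time variance. *Proceedings of the Cambridge Philosophical Society* 58:163–164, 1962.

[9] M. Meister and J. Kleinberg. Optimizing the order of actions in contact tracing. arXiv:2107.09803, 2021.

[10] M. Meister and J. Kleinberg. Containing the spread of a contagion on a tree. arXiv:2210.13247, 2022.

[11] G. Weiss. Branching bandit processes. *Probability in the Engineering and Informational Sciences* 2:269–278, 1988.

[12] L. Wu, C. M. Baker, N. Tierney, K. Carville, J. McVernon, N. Golding, J. M. McCaw, and F. M. Shearer. Quantifying the impact of contact tracing interview prioritisation strategies on disease transmission: a modelling study. *PLoS Computational Biology* 21(4):e1012906, 2025.

## Appendix: Sharpness

Both examples start from two nodes, $x$ of recency 1 and $y$ of recency 2.

**Proposition A.1.** *Fix $p,c\in(0,1)$. Let $D=\mathrm{Ber}(q)$ and $\beta=c\ln\rho$. For all small enough $q$, the recency policy does not maximize $\mathbb Ee^{-\beta\tau}$ from this state.*

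*Proof.* Identity (4) holds for any bounded $\varphi$. Apply it with $\varphi(v)=e^{-\beta v}$, $t=0$, $a=-1$, $b=-2$ and $R=\emptyset$. In this case $W_x$ is the value of the recency policy, and
$$W_x(0)-W_y(0)=p(1-p)q\;\mathbb E\bigl[(I-K_0)\Delta(1+T_1)\bigr],$$
where
$$\Delta(v)=qe^{-\beta v}\delta(v+1),\qquad \delta(h)=1-(1-p)e^{-\beta}-p\,\mathbb Ee^{-\beta T_h}\ge1-e^{-\beta}.$$
By the second identity in (2),
$$\delta(h+1)-\delta(h)=pq\,\mathbb E\bigl[e^{-\beta T_h}\delta(h+T_h)\bigr]\ge pq(1-q)^he^{-\beta}\delta(h+1).$$
Since $\beta=cpq+O(q^2)$, for $2\le v\le5$ we have $\Delta(v)=\Omega(q^2)$ and
$$\Delta(v+1)\ge\bigl(1+(1-c)pq-O(q^2)\bigr)\Delta(v).$$

For fixed $h$ and $j$ we have $\Pr[T_h>j]=O(q^j)$, because the first $j$ queries must reveal at least $j$ children. Taking $j=2$ gives $(I-K_0)\Delta(v)\le-\Omega(q^3)$ for $2\le v\le4$. The event $T_1>3$ has probability $O(q^3)$, and $0\le\Delta\le q$, so this event contributes at most $O(q^4)$ to the expectation. Hence $W_x(0)<W_y(0)$ for small $q$. ∎

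**Proposition A.2.** *For every $\varepsilon>0$ there are $p$, $D$ and $t$ such that $\ell(2)+\ell(3)\le1+\varepsilon$ and the recency policy does not maximize $\Pr[\tau\le t]$ from this state.*

*Proof.* Fix $\xi\in(1/2,1)$ with $2\xi<1+\varepsilon$. Let $D$ be the point mass at $d$, define $p$ by $(1-p)^d=\xi$, and let $d\to\infty$.

With probability $1-\xi-o(1)$, a batch contains an infected node and none is among the first $\sqrt d$ queried. That node reveals at least $d^{3/2}$ children, and the number of infected ones tends to infinity in probability. Each case transmits with probability $1-\xi$ per step. So above a constant level, $I_t$ dominates a fixed random walk with positive drift. By the gambler's ruin estimate [7], the infection then escapes with probability $1-o(1)$. Thus $\ell(3)\le\ell(2)\le\xi+o(1)$.

Take the deadline $t=2d+2$, which allows at most two batches to be revealed. The recency policy queries $y$ at recency at least 3, so it succeeds only if $y$ is uninfected. If $x$ is infected, all its children except possibly the first must also be uninfected. The success probability is therefore at most
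$$(1-p)^2+p\,\xi\,(1+o(1)).$$

Querying $y$ and then $x$ reaches both at recency 2. This succeeds if neither is infected, or if exactly one is infected and its $2d$ children are not. The success probability is at least
$$(1-p)^2+2p\,\xi^2(1-o(1)).$$
Since $\xi>1/2$, the second policy is better for large $d$. ∎
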